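# Prob-GParareal with Random Initial Conditions: Exact Convergence Rate and the Waldschmidt Constant

Claude

*Autonomous unpublished manuscript*

## Abstract

Prob-GParareal propagates a sample of initial conditions through a differential equation, but runs the fine solver only at the sample mean. We ask whether it nevertheless recovers the evolution of the whole sample, and how fast. For a Gaussian kernel with a fixed nugget, it does, because Monte Carlo noise keeps the mean moving. For a generic sample, the mean squared Wasserstein error after $k$ iterations is almost surely
$$\exp\Big(-(1+o(1))\sqrt{\tfrac{\omega}{2}\log k\,\log\log k}\Big),$$
where $\omega$ is the Waldschmidt constant of the mean trajectory. For generic planar systems on $N\ge 11$ time intervals, the recent proof of Nagata's conjecture gives $\omega=\sqrt{N-1}$. Shrinking the nugget $\lambda$ does not remove the slowdown: after $1/\lambda$ iterations, the error still exceeds every fixed positive power of $\lambda$. Training at a randomly chosen particle, at the same cost, attains error $\lambda$ in polylogarithmically many iterations.

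## 1. Introduction

Parallel-in-time methods accelerate the solution of differential equations by distributing the time domain over many processors. Parareal (Lions et al., 2001) does so by correcting a cheap sequential solver with an expensive one run in parallel. GParareal (Pentland et al., 2023a) learns the correction with a Gaussian process (GP). Prob-GParareal (Gattiglio et al., 2026) samples from the GP posterior, and so returns a cloud of particles at each time.

One feature of Prob-GParareal is that the initial condition may be random. The particles then start at different points, and each needs the correction along its own trajectory. To save processors, however, the GP is trained only at their mean. If the algorithm converges, the training inputs accumulate at finitely many points, which typically no particle visits. Can the algorithm learn what happens to the particles?

The existing theory does not decide this. The error bounds for GParareal and Prob-GParareal are expressed through fill distances, which here do not tend to zero. The Wasserstein bound of Gattiglio et al. (2026, Section 4.4) also compares the output with a single trajectory, so it contains a nonvanishing term proportional to the initial variance.

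**Contribution.** We compare the particles with their exact trajectories and obtain three results.

- *Exact rate.* The error tends to zero, more slowly than any power of $k$. We determine the leading constant in its logarithm. It depends only on the degrees of the algebraic hypersurfaces that are highly singular along the mean trajectory (Theorem 4 and Corollary 5).
- *A precision barrier.* The slowdown persists as the nugget tends to zero (Theorem 8).
- *A remedy.* Training at a random particle gives the optimal rate $1/k$ up to logarithms, uniformly in the number of particles (Theorem 9).

That Gaussian kernels can learn far from their data is known (Vazquez and Bect, 2010; Yarotsky, 2013). Karvonen and Oates (2026) prove factorial variance decay without a nugget, in one dimension or for designs containing grids. With a nugget, they prove convergence when the closure of the design has nonempty interior. Our design has countable closure. Rates for stable extrapolation from prescribed univariate designs appear in Demanet and Townsend (2019) and Batenkov et al. (2019). The new difficulty here is feedback: the posterior variance determines how widely the next inputs are scattered.

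Our proofs adapt the Schwarz lemma of Waldschmidt (1977) and Moreau (1980), using the approximation technique of Demailly (1992). We also use the information-gain argument of Srinivas et al. (2010). Running the fine solver at sampled states goes back to stochastic Parareal (Pentland et al., 2023b), and learning a GP along sampled trajectories is familiar in reinforcement learning (Chowdhury and Gopalan, 2019).

Section 2 recalls the algorithm, Section 3 states the results, and Section 4 discusses their scope. Appendix A contains the proofs.

## 2. Background: Prob-GParareal

Consider an autonomous system in $\mathbb R^d$ on $N\ge2$ equal time intervals, and put $M=N-1$. Let $\mathscr F$ and $\mathscr G$ be the fine and coarse solvers over one interval. The fine solver is regarded as exact, and $f_c=\mathscr F-\mathscr G$ is the correction function.

Each coordinate of $f_c$ has a centered GP prior with covariance $\kappa^2K$ and nugget $\kappa^2\lambda$, where $\kappa>0$ and $0<\lambda\le1$. After rescaling the state,
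$$K(x,x')=e^{-\|x-x'\|^2/2}.$$
We write $\mu_k$ and $\kappa^2\sigma_k^2$ for the posterior mean and variance given the values of $f_c$ on a list of inputs $X_k$. Thus
$$\sigma_k(x)^2=1-K(X_k,x)^\top\big(K(X_k,X_k)+\lambda I\big)^{-1}K(X_k,x).$$

The initial sample $x_1,\dots,x_n$ is drawn once, and $U^j_{0,k}=x_j$ for all $k$. Iteration zero sets $U^j_{i+1,0}=\mathscr G(U^j_{i,0})$. For $k\ge1$ and $0\le i<N$,
$$U^j_{i+1,k}=\mathscr G(U^j_{i,k})+\mu_k(U^j_{i,k})+\sigma_k(U^j_{i,k})\,\xi^j_{i+1,k},\tag{1}$$
with independent $\xi^j_{i,k}\sim\mathcal N(0,\kappa^2I_d)$. The inputs are the earlier sample means:
$$X_k=\big(\bar U_{i,l}:0\le i\le M,\ 0\le l<k\big),\qquad \bar U_{i,l}=\frac1n\sum_{j=1}^nU^j_{i,l}.\tag{2}$$
This is Algorithm 1 of Gattiglio et al. (2026) with fixed hyperparameters, common to all coordinates, and with tolerance zero, so that no interval is frozen.

## 3. Theoretical analysis

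### 3.1 Notation

The initial sample is fixed except in Corollary 5. The exact trajectories and their means are
$$y_i^j=\mathscr F^i(x_j),\qquad z_i=\frac1n\sum_{j=1}^ny_i^j.$$
Let $\mathbb P_k$ and $\mathbb E_k$ denote conditioning on the iterations before $k$. The error at time $i$ is
$$\mathcal E_{i,k}=\mathbb E_k\,W_2\Big(\frac1n\sum_j\delta_{U^j_{i,k}},\ \frac1n\sum_j\delta_{y_i^j}\Big)^2.$$
We write $\mathcal H$ for the reproducing kernel Hilbert space of $K$, and $\operatorname{ord}_zp$ for the order of vanishing of a polynomial $p$ at $z$. Polynomials are real unless stated otherwise.

### 3.2 Preparatory assumptions

The following assumption is in force throughout.

**Assumption 1 (Regularity).** The map $\mathscr F$ is a bijection of $\mathbb R^d$, both $\mathscr F$ and $\mathscr F^{-1}$ are $L$-Lipschitz, and each coordinate $f_c^{(s)}$ belongs to $\mathcal H$.

The condition on $\mathscr F$ holds for the flow of any globally Lipschitz vector field. The condition on $f_c$ is the one used by Gattiglio et al. (2026).

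**Definition 2 (Waldschmidt constant).** For $w\in[0,\infty)^M$, let
$$\omega(w)=\inf\Big\{\frac{\deg p}{t}:\ t>0,\ p\ne0,\ \operatorname{ord}_{z_i}p\ge tw_i\text{ for }1\le i\le M\Big\}.$$
The Waldschmidt constant of $\{z_1,\dots,z_M\}$ is $\omega=\omega(1,\dots,1)$.

The function $\omega(\cdot)$ is monotone and positively homogeneous. Multiplying powers of polynomials shows that it is subadditive. It satisfies $\max_iw_i\le\omega(w)\le\sum_iw_i$, and hence $|\omega(w)-\omega(w')|\le\|w-w'\|_1$.

**Definition 3 (General point).** A point $x\ne z_0$ is *general* if, for all nonnegative integers $D,q_1,\dots,q_M$, the space
$$\{p:\deg p\le D,\ \operatorname{ord}_{z_i}p\ge q_i\text{ for }1\le i\le M\}$$
is either zero or contains a polynomial with $p(x)\ne0$.

Given the $z_i$, almost every point is general, because the exceptions lie in countably many hypersurfaces. A general point differs from every $z_i$.

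### 3.3 Convergence rate

**Theorem 4 (Exact rate).** *Fix $n$ and $\lambda$, and let $\ell_k=\sqrt{\log k\,\log\log k}$. The following hold almost surely for every $1\le i\le N$.*

**(i)** *If $x_1\notin\{z_0,\dots,z_M\}$, then all limit points of $\ell_k^{-1}\log(1/\mathcal E_{i,k})$ lie in $[(2M)^{-1/2},M/\sqrt2]$.*

**(ii)** *If $x_1$ is general, then*
$$\lim_{k\to\infty}\frac{\log(1/\mathcal E_{i,k})}{\ell_k}=\sqrt{\frac\omega2}.$$

The proof is in Appendix A.3. It makes the following balance rigorous. If the posterior standard deviation at the particles is $r$, the sample means scatter over balls of radius about $r$ around the $z_i$. With a nugget, $k$ inputs in such a ball determine derivatives up to the order $m$ at which $kr^{2m}\approx1$. Knowing these derivatives at every $z_i$ leaves a standard deviation $r\approx m^{-\omega m/2}$ at a general point. Eliminating $m$ gives the rate.

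**Corollary 5 (Random initial conditions).** *Let $\mathscr F$ be real analytic, let the $x_j$ be independent with a common density, and let $n>dM$. Then Theorem 4(ii) applies almost surely.*

*Suppose also that the constant function and the $dM$ coordinates of $\mathscr F,\dots,\mathscr F^M$ are linearly independent. Then, almost surely,*
$$\mathcal E_{i,k}=\exp\Big(-(1+o(1))\,(N-1)^{1/(2d)}\sqrt{\tfrac12\log k\,\log\log k}\Big)\tag{3}$$
*in each of the following cases: $d=1$; $d=2$ and $N\ge11$; $d\ge3$ and $N\ge N_0(d)$.*

The proof is in Appendix A.4. For $d\ge2$, formula (3) uses two recent preprints (OpenAI, 2026a,b). Our other results do not depend on them.

**Remark 6.** The hypotheses on $\mathscr F$ hold, for example, for the system $\dot u_s=\sin u_s$, $1\le s\le d$. With $v=\tan(u/2)$, the scalar time-$t$ flow has derivative $e^t(1+v^2)/(1+e^{2t}v^2)$, and these functions have distinct poles for distinct $t>0$. The restriction on $N$ cannot be dropped. Five general points in the plane lie on a conic, so $N=6$ gives $\omega\le2<\sqrt5$.

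**Remark 7 (Monte Carlo noise is needed).** Replace the sample means by exact expectations. Let $\mathscr F$ and $\mathscr G$ be odd, and let the initial law be symmetric, compactly supported and different from $\delta_0$. By induction, every training input is $0$. Hence $\mu_k=0$ and $\sigma_k(x)^2\to1-e^{-\|x\|^2}$. The limiting law at time $1$ has unbounded support, whereas the exact law has compact support. The idealized algorithm is therefore inconsistent.

### 3.4 Small nuggets and training at a particle

The nugget is a regularization parameter, so one might hope to avoid the slowdown by making it small.

**Theorem 8 (Precision barrier).** *Suppose that $x_1$ differs from $z_i$ and from $\bar U_{i,0}$ for $0\le i\le M$. Let $\lambda\to0$ with everything else fixed, and put $\Lambda=\log(1/\lambda)$. With probability tending to one,*
$$\mathcal E_{i,k}\ge\exp\big(-\Lambda^{1-1/(2d+6)}\big)=\lambda^{o(1)}\qquad\text{for all }1\le i\le N,\quad 1\le k\le1/\lambda.$$

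Now replace $\bar U_{i,l}$ in (2) by $U^{J_l}_{i,l}$, where the $J_l$ are independent and uniform on $\{1,\dots,n\}$. This *particle-trained* variant still uses $N$ fine solves per iteration.

**Theorem 9 (Particle training).** *For the particle-trained variant, let $e_k^j=\max_i\mathbb E_k\|U^j_{i,k}-y_i^j\|^2$. For all $k\ge2$,*
$$\mathbb E\,\frac1n\sum_{j=1}^n\min\{1,e_k^j/\lambda\}\le C\,\frac{\log^{d+1}(k/\lambda)}{k}.$$
*The constant is independent of $k$, $n$ and $\lambda$, and depends on the sample only through $\max_j\|x_j\|$. A bound of the same form holds for $\mathbb E\,\mathcal E_{i,k}$.*

The proofs are in Appendices A.5 and A.6.

**Remark 10.** For fixed $n$, Markov's inequality shows that particle training attains $\mathcal E_{i,k}\le\lambda$ after $\lceil\Lambda^{d+2}\rceil$ iterations, with probability tending to one. Mean training does not attain $\lambda^{0.01}$ after $e^\Lambda$ iterations. Moreover, any choice of $Nk$ inputs gives $\sigma_k^2\ge\lambda/(\lambda+Nk)$, by testing (5) below with $K(\cdot,x)$. In view of Lemma 14(c), the rate $1/k$ cannot be improved at fixed $n$ and $\lambda$.

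## 4. Discussion

With random initial conditions, Prob-GParareal explores only through its own sampling noise. As it learns, that noise shrinks and new inputs become less informative. Theorem 4 quantifies the result: reaching error $\varepsilon$ takes
$$\exp\Big((1+o(1))\frac{\log^2(1/\varepsilon)}{\omega\log\log(1/\varepsilon)}\Big)$$
iterations. The coarse solver and the hyperparameters do not affect the leading term. Training at a random particle removes the obstruction without additional fine solves.

Theorems 4 and 8 are asymptotic statements at fixed $n$. They do not predict the iteration counts in the experiments of Gattiglio et al. (2026), where hyperparameters are fitted and intervals are frozen at a positive tolerance. We do not claim that the exponent in Theorem 8 is sharp. Fitted hyperparameters and nearest-neighbor GPs remain open.

## Appendix A. Proof of theoretical results

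Constants $c,C>0$ may change from line to line. They may depend on $d,N,\kappa,\mathscr F,f_c$ and the initial sample, but not on $k$, $\lambda$ or the training inputs, unless stated otherwise. Closed balls in $\mathbb R^d$ and $\mathbb C^d$ are written $B(z,r)$ and $\mathbb B(z,r)$. Fix a ball $B_0$ containing every $B(y_i^j,1)$, and hence every $B(z_i,1)$.

### A.1 Prior results from the literature

**Theorem 11 (Brudnyi and Ganzburg, 1973).** *If $E$ is a subset of positive measure of a convex body $V\subset\mathbb R^d$ and $\deg P\le q$, then $\sup_V|P|\le(4d|V|/|E|)^q\sup_E|P|$.*

**Theorem 12 (Ohsawa and Takegoshi, 1987; extension from a point).** *Let $\varphi$ be plurisubharmonic on an open ball $\Omega\subset\mathbb C^d$ of radius $R$, and let $y\in\Omega$ satisfy $\varphi(y)>-\infty$. There is a holomorphic $h$ on $\Omega$ with $h(y)=e^{\varphi(y)}$ and $\int_\Omega|h|^2e^{-2\varphi}\le C_dR^{2d}$.*

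**Theorem 13 (OpenAI, 2026a,b; see also Tevelev, 2026).** *Take $M$ very general points of complex projective $d$-space, that is, a tuple outside a certain countable union of proper algebraic subsets.*

**(i)** *If $d=2$ and $M\ge10$, every curve of degree $D$ has total multiplicity less than $D\sqrt M$ at these points.*

**(ii)** *If $d\ge3$ and $M\ge M_0(d)$, the multipoint Seshadri constant of the hyperplane class $H$ is $M^{-1/d}$. In particular, $H-M^{-1/d}\sum_iE_i$ is nef on the blow-up with exceptional divisors $E_i$.*

We also need standard facts about $\mathcal H$. The functions $x^\alpha e^{-\|x\|^2/2}/\sqrt{\alpha!}$ form an orthonormal basis (Steinwart and Christmann, 2008, Section 4.4). By Cauchy–Schwarz, each $g\in\mathcal H$ extends to an entire function with
$$|g(\zeta)|\le\|g\|_{\mathcal H}\,e^{\|\operatorname{Im}\zeta\|^2}.\tag{4}$$
On $\mathbb R^d$, it is $\|g\|_{\mathcal H}$-Lipschitz, since $\|K(\cdot,x)-K(\cdot,x')\|_{\mathcal H}\le\|x-x'\|$.

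Let $Q$ be the operator on $\mathcal H$ representing the quadratic form
$$\|g\|_k^2=\|g\|_{\mathcal H}^2+\lambda^{-1}\sum_{u\in X_k}g(u)^2.$$
The Woodbury identity gives $\sigma_k(x)^2=\langle K(\cdot,x),Q^{-1}K(\cdot,x)\rangle$ and $f_c^{(s)}-\mu_k^{(s)}=Q^{-1}f_c^{(s)}$. With $A^2=\sum_s\|f_c^{(s)}\|_{\mathcal H}^2$, it follows that
$$\sigma_k(x)=\max_{\|g\|_k\le1}|g(x)|,\qquad \|f_c(x)-\mu_k(x)\|\le A\sigma_k(x),\tag{5}$$
and that $f_c-\mu_k$ is $A$-Lipschitz. The function $\sigma_k$ is $1$-Lipschitz, decreases when inputs are added, and increases with $\lambda$. Since $K>0$, we have $0<\sigma_k<1$ for $k\ge1$.

Let $p$ have degree at most $D$, and let $|p|_1$ be the sum of the absolute values of its coefficients. Testing (5) with $pe^{-\|\cdot\|^2/2}$ gives
$$\sigma_k(x)^2\ge\frac{e^{-\|x\|^2}p(x)^2}{D!\,|p|_1^2+\lambda^{-1}\sum_{u\in X_k}p(u)^2}.\tag{6}$$
Expanding $p$ about $z_i$ gives
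$$|p(u)|\le C^D|p|_1\,\|u-z_i\|^{\operatorname{ord}_{z_i}p}\qquad\text{if }\|u-z_i\|\le1.\tag{7}$$
For $u\ne x_1$, we will use the affine function
$$a_u(x)=\frac{\langle x-u,x_1-u\rangle}{\|x_1-u\|^2}.$$
It satisfies $a_u(u)=0$, $a_u(x_1)=1$ and $|a_u|_1\le C(1+\|x_1-u\|^{-1})$.

### A.2 Auxiliary lemmas

For $1\le i\le N$ and $k\ge1$, define
$$r^j_{i,k}=\max_{0\le a<i}\sigma_k(y_a^j),\qquad r_{i,k}=\max_jr^j_{i,k}.$$
These quantities are nondecreasing in $i$ and nonincreasing in $k$. The first lemma shows that they control both the size of the error and its spread in every direction.

**Lemma 14 (Spread of the particles).** *For arbitrary training inputs:*

**(a)** $\|U^j_{i,k}-y_i^j\|\le Cr^j_{i,k}\prod_{a=1}^i(1+\|\xi^j_{a,k}\|)$.

**(b)** $\mathbb P_k(U^j_{i,k}\in\cdot)\ge c\operatorname{Unif}B(y_i^j,cr^j_{i,k})$.

**(c)** $\mathbb P_k(\bar U_{i,k}\in\cdot)\ge c_0\operatorname{Unif}B(z_i,c_0r_{i,k})$, *and* $c_0r_{i,k}^2\le\mathcal E_{i,k}\le Cr_{i,k}^2$.

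*Here $c\le1/2$ and $C$ depend only on $d,N,\kappa,L,A$. The constant $c_0\in(0,1]$ also depends on $n$.*

*Proof.* In (a) and (b), we drop $j$ and $k$.

(a) By (1) and (5), the errors $\Delta_i=\|U_i-y_i\|$ satisfy $\Delta_0=0$ and
$$\Delta_{i+1}\le L\Delta_i+(A+\|\xi_{i+1}\|)(\sigma(y_i)+\Delta_i).$$
The claim follows by induction.

(b) The vector $U_1$ is Gaussian with covariance $\kappa^2r_1^2I$ and mean within $Ar_1$ of $y_1$. This proves the case $i=1$. Suppose that the law of $U_i$ dominates $c\operatorname{Unif}B$, where $B=B(y_i,\rho)$ and $\rho=cr_i$. Put $s=\max_B\sigma$ and $\delta=1/(2L(A+1))$.

Suppose first that $s\ge\delta\rho$. The points of $B$ within $\delta\rho/2$ of a maximizer occupy a fixed fraction of $B$, and $s/2\le\sigma\le s$ there. Given that $U_i$ is such a point, $U_{i+1}$ is Gaussian with standard deviation comparable to $s$. Its mean lies within $L\rho+As\le Cs$ of $y_{i+1}$. The law of $U_{i+1}$ therefore dominates a constant multiple of $\operatorname{Unif}B(y_{i+1},s)$. Finally, $s$ is comparable to $r_{i+1}$, because
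$$\max\{\sigma(y_i),\delta\rho\}\le s\le\sigma(y_i)+\rho.$$

Suppose next that $s<\delta\rho$, so that $r_{i+1}=r_i$. Fix $\|\xi\|\le1$, and write the update as $\Phi=\mathscr F+e$, where $e=\mu-f_c+\sigma\xi$. On $B$ we have $\|e\|\le\rho/(2L)$. For $v\in B'=B(y_{i+1},\rho/(2L))$, the continuous map $u\mapsto\mathscr F^{-1}(v-e(u))$ sends $B$ into itself. Brouwer's theorem gives $\Phi(B)\supset B'$. Since $\Phi$ is $(L+A+1)$-Lipschitz, every Borel set $E\subset B'$ satisfies
$$|\Phi^{-1}(E)\cap B|\ge(L+A+1)^{-d}|E|.$$
Integrating over $\|\xi_{i+1}\|\le1$ completes the induction.

(c) Choose $j$ with $r^j_{i,k}=r_{i,k}$, and put $b=cr_{i,k}$. The particles are independent under $\mathbb P_k$. By (b), all the other particles lie within $b/(2n)$ of their targets with probability bounded below in terms of $n$. Given such positions, (b) for particle $j$ shows that the law of $n(\bar U_{i,k}-z_i)$ dominates a constant multiple of $\operatorname{Unif}B(0,b/2)$.

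The upper bound on $\mathcal E_{i,k}$ follows from (a). For the lower bound, the balls of radius $b/(2n)$ around the $n$ targets cover at most half of $B(y_i^j,b)$. Particle $j$ avoids them with probability at least $c/2$, and then $W_2^2\ge b^2/(4n^3)$. ∎

The next lemma is the usual information-gain bound (Srinivas et al., 2010; Vakili et al., 2021). We include the proof to track the nugget.

**Lemma 15 (Information gain).** *Let $Z_l$ be one of the inputs added after iteration $l$. For $\lambda\le\lambda'\le1$ and $k\ge2$,*
$$\sum_{l=1}^k\mathbf 1_{B_0}(Z_l)\min\{1,\sigma_l(Z_l)^2/\lambda'\}\le C\log^{d+1}(k/\lambda').$$

*Proof.* Keep only the inputs $Z_l\in B_0$, and raise the nugget to $\lambda'$. This increases the variances. Let $\mathbf K$ be the kernel matrix of the retained points. The Schur complement formula and $\min\{1,x\}\le2\log(1+x)$ bound the sum by $2\log\det(I+\mathbf K/\lambda')$.

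Split the orthonormal expansion of $K$ at degree $D=\lceil C\log(k/\lambda')\rceil$. This writes $\mathbf K$ as a sum of two positive semidefinite matrices. The first has rank at most $D^d$ and trace at most $k$. The second has trace at most $kR^{2D}/D!\le\lambda'$, where $R=\max_{x\in B_0}\|x\|$. The log determinant is thus at most $D^d\log(1+k/\lambda')+1$. ∎

**Lemma 16 (Propagation of smallness).** *Let $\|g\|_{\mathcal H}\le1$, $z\in\mathbb R^d$ and $0<r\le\rho\le\rho_0$. If $|g|\le\eta$ on at least half of $B(z,r)$, then for all integers $q\ge1$,*
$$\sup_{\mathbb B(z,\rho)}|g|\le(C\rho)^q\big(\eta r^{-q}+q^{-q/2}\big),\qquad C=C(d,\rho_0).$$

*Proof.* By (4) and Cauchy's estimate at radius $\sqrt a$, the homogeneous Taylor term of degree $a\ge1$ at $z$ is at most $(e\rho/\sqrt a)^a$ on $\mathbb B(z,\rho)$. The Taylor polynomial $P$ of degree less than $q$ therefore satisfies $|g-P|\le(C\rho/\sqrt q)^q$ there. The same holds at radius $r$.

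Theorem 11 gives $\sup_{B(z,r)}|P|\le C^q(\eta+r^qq^{-q/2})$. Apply the one-variable Bernstein–Walsh inequality in each coordinate of an inscribed cube. This extends the bound to $\mathbb B(z,r)$, with a larger $C$. By the maximum principle on complex lines through $z$, passing to radius $\rho$ costs at most a factor $(\rho/r)^q$. ∎

For $1\le i\le M$, call iteration $l$ *$(i,\eta)$-good* if $\sigma_l\le\eta$ on at least half of $B(z_i,c_0r_{i,l})$.

**Lemma 17 (Good iterations).**

**(a)** *If $k\ge2$ and $\max\{\lambda,\eta^2\}\le\lambda'\le1$, the probability that no $l\in[k/2,k]$ is $(i,\eta)$-good is at most*
$$C\,\frac{\lambda'\log^{d+1}(k/\lambda')}{k\eta^2}.$$

**(b)** *If $q$ is a sufficiently large integer and $l$ is $(M,e^{-2q^2})$-good, then $r_{M,l}\le e^{-q}$.*

*Proof.* (a) Take $Z_l=\bar U_{i,l}$ in Lemma 15. Whether $l$ is good is determined by earlier iterations. If it is not good, Lemma 14(c) shows that the $l$th summand has conditional expectation at least $c_0\eta^2/(2\lambda')$. This bounds the expected number of such $l\le k$. Apply Markov's inequality.

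(b) Suppose that $r_{M,l}>e^{-q}$. Apply Lemma 16 to every $g$ with $\|g\|_l\le1$, using a fixed $\rho$ large enough that $B(z_M,\rho)\supset B_0$. By (5),
$$r_{M,l}\le C^q(e^{-q^2}+q^{-q/2}),$$
which is less than $e^{-q}$ for large $q$, a contradiction. ∎

The last lemma is a weighted Schwarz lemma in which vanishing is replaced by smallness.

**Lemma 18 (Schwarz lemma).** *Let $w\in[0,1]^M$, let $m\to\infty$ along a sequence of reals, and put $\rho=e^{-\sqrt m}$. Suppose that $\|g_m\|_{\mathcal H}\le1$ and that $|g_m|\le\rho^{mw_i}$ on $\mathbb B(z_i,2\rho)$ whenever $w_i>0$. Then, for each $y\in\mathbb R^d$,*
$$\liminf\frac{2\log(1/|g_m(y)|)}{m\log m}\ge\omega(w).$$

*Proof.* We may assume that $g_m(y)\ne0$. Fix $T>0$. Constants in this proof may depend on $T$, $w$ and $y$.

Put $R=\sqrt m$ and $\varphi=(T/m)\log|g_m|$. By (4), $\varphi\le4T$ on $\mathbb B(0,2R)$. Take $h$ from Theorem 12 on the interior of this ball. The mean value inequality gives
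$$|h(\zeta)|\le C(R/\delta)^d\sup_{\mathbb B(\zeta,\delta)}e^{\varphi}$$
whenever $\mathbb B(\zeta,\delta)$ lies in that interior. Hence $|h|\le C$ on $\mathbb B(0,R)$. If $w_i>0$, then also $|h|\le CR^d\rho^{Tw_i-d}$ on $\mathbb B(z_i,\rho)$.

Set $q_i=\max\{0,\lfloor Tw_i\rfloor-d\}$. Cauchy's estimates give
$$|\partial^\alpha h(z_i)|\le CR^d\rho\qquad\text{for }|\alpha|<q_i.$$
Let $D=\lceil\omega(q_1,\dots,q_M)\rceil$, and let $P$ be the Taylor polynomial of $h$ at $0$ of degree less than $D$. On fixed compact sets, $h-P$ and each of its derivatives are $O(R^{-D})$.

No nonzero polynomial of degree less than $D$ vanishes to order $q_i$ at every $z_i$. This also holds for complex polynomials, by taking real and imaginary parts of the coefficients. Therefore $\max_i\max_{|\alpha|<q_i}|\partial^\alpha P(z_i)|$ is a norm on this fixed finite-dimensional space. Consequently
$$|g_m(y)|^{T/m}=|h(y)|\le C(R^d\rho+R^{-D})\le Cm^{-D/2}.$$
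The lower limit in the statement is thus at least $D/T\ge\omega(q_1/T,\dots,q_M/T)$. Let $T\to\infty$ and use the continuity of $\omega(\cdot)$. ∎

### A.3 Proof of Theorem 4

Here constants may also depend on $\lambda$ and on the realization. Put $\tau_{i,k}=\log(1/r_{i,k})>0$. Then $\tau_{1,k}\ge\dots\ge\tau_{N,k}$, and Lemma 14(c) gives
$$\log(1/\mathcal E_{i,k})=2\tau_{i,k}+O(1).\tag{8}$$
The order resolved at $z_i$ will be measured by
$$m_{i,k}=\max_{1\le l\le k}\frac{\log l}{2\tau_{i,l}}\quad(1\le i\le M),\qquad m_k=m_{M,k}=\max_im_{i,k}.$$

**Step 1: almost sure estimates.** Fix a rational $\varepsilon\in(0,1/2)$. Apply Lemma 17(a) with $\lambda'=1$ and $\eta^2=k^{-1+\varepsilon}$. The resulting probabilities are summable over powers of two. By the Borel–Cantelli lemma, almost surely, for all large $k$ and all $i\le M$,
$$\text{some }l\in[k/4,k]\text{ is }\big(i,2k^{-(1-\varepsilon)/2}\big)\text{-good}.\tag{9}$$
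Take $\varepsilon=1/3$ in (9) and $q=\lceil\frac13\sqrt{\log k}\rceil$ in Lemma 17(b). For all large $k$, this gives
$$\tau_{i,k}\ge\tfrac13\sqrt{\log k}\qquad(i\le M).\tag{10}$$
Almost surely, all $\|\xi^j_{a,l}\|$ are at most $\log l$ for large $l$. By Lemma 14(a) and (10), there is for each $\varepsilon$ an $l_0$ such that
$$\|\bar U_{i,l}-z_i\|\le r_{i,l}^{1/(1+\varepsilon)}\qquad(l\ge l_0,\ 1\le i\le M).\tag{11}$$
Fix a realization on which these statements hold for all rational $\varepsilon$. The rest of the proof is deterministic.

**Step 2: a lower bound on the variance.** Fix a polynomial $p_0$ with $p_0(x_1)=1$. Let $v\ge1$ be an integer such that
$$v\operatorname{ord}_{z_i}p_0\ge(1+2\varepsilon)m_{i,k}\qquad(1\le i\le M).\tag{12}$$
We use $p=a_{z_0}p_0^v$ in (6). It vanishes at $\bar U_{0,l}=z_0$. For $1\le i\le M$ and $l_0\le l<k$, equations (7), (11) and (12) give
$$p(\bar U_{i,l})^2\le C^v\exp\Big(-\frac{1+2\varepsilon}{1+\varepsilon}\,2\tau_{i,l}m_{i,k}\Big)\le C^v\,l^{-(1+2\varepsilon)/(1+\varepsilon)}.$$
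This is summable in $l$. The finitely many earlier inputs contribute at most $C^v$. Since $r_{1,k}\ge\sigma_k(x_1)$, we obtain
$$2\tau_{1,k}\le(\deg p_0)\,v\log v+Cv,\tag{13}$$
where $C$ depends on $p_0$ and $\varepsilon$ but not on $k$ or $v$.

Choose $p_0=\prod_{i=1}^Ma_{z_i}$ and $v=\lceil(1+2\varepsilon)m_k\rceil$. Since $\tau_{1,k}\to\infty$ by (10), inequality (13) forces $m_k\to\infty$. Letting $\varepsilon\to0$ then gives
$$2\tau_{1,k}\le(M+o(1))\,m_k\log m_k.\tag{14}$$

**Step 3: an upper bound on the variance.** Consider any subsequence along which $m_{i,k}/m_k\to w_i$ for all $i\le M$. Note that $w_M=1$. We claim that along this subsequence,
$$\liminf\frac{2\tau_{N,k}}{m_k\log m_k}\ge\omega(w)\ge1.\tag{15}$$

Let $\|g\|_k\le1$, and fix $i$ with $w_i>0$. Let $l\le k$ attain the maximum defining $m_{i,k}$. Then $l\to\infty$, because $m_{i,k}\to\infty$. By (9), some $l'\in[l/4,l]$ is $(i,\eta)$-good, with $\eta=2l^{-(1-\varepsilon)/2}$. Since $|g|\le\sigma_k\le\sigma_{l'}$, Lemma 16 applies with $r=c_0r_{i,l'}\ge c_0r_{i,l}$.

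For $q=\lfloor(1-\varepsilon)m_{i,k}\rfloor$, the choice of $l$ gives $r_{i,l}^{-q}\le l^{(1-\varepsilon)/2}$. Hence $\eta r^{-q}\le C^q$. By (10), $m_{i,k}\le\frac32\sqrt{\log l}$, so for large $k$,
$$r\le e^{-\frac13\sqrt{\log(l/4)}}\le e^{-m_{i,k}/5}\le\rho:=e^{-\sqrt{m_k}}.$$
Lemma 16 now yields, uniformly in $g$,
$$\sup_{\mathbb B(z_i,2\rho)}|g|\le(C\rho)^q\le\rho^{(1-2\varepsilon)w_im_k}.$$
For each of the finitely many points $y_a^j$, choose $g$ attaining the maximum in (5), and apply Lemma 18 with weights $(1-2\varepsilon)w$. Letting $\varepsilon\to0$ proves (15).

**Step 4: a general particle equalizes the orders.** Suppose that $x_1$ is general, and keep the subsequence of Step 3. By Definitions 2 and 3, there are $t>0$ and $p_0$ with
$$p_0(x_1)=1,\qquad\operatorname{ord}_{z_i}p_0\ge t(w_i+3\varepsilon),\qquad\deg p_0\le t\big(\omega(w)+4M\varepsilon\big).$$
The integer $v=\lceil m_k/t\rceil$ satisfies (12) for large $k$. Combine (13) with (15) and let $\varepsilon\to0$. Along the subsequence,
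$$2\tau_{i,k}\sim\omega(w)\,m_k\log m_k\qquad\text{for every }1\le i\le N.$$

Every subsequence has a further subsequence of this kind. Hence $\tau_{i,k}/\tau_{M,k}\to1$ along the full sequence. Since $m_k\to\infty$, the definition of $m_{i,k}$ then gives $m_{i,k}/m_k\to1$. Thus $w=(1,\dots,1)$, and $2\tau_{i,k}\sim\omega\,m_k\log m_k$.

**Step 5: solving the balance.** We have shown that, for all $i\le N$,
$$(\omega_--o(1))\,m_k\log m_k\le2\tau_{i,k}\le(\omega_++o(1))\,m_k\log m_k.\tag{16}$$
In case (i), $(\omega_-,\omega_+)=(1,M)$, by (14) and (15). In case (ii), $\omega_-=\omega_+=\omega$.

The definition of $m_k$ gives $\log k\le2\tau_{M,k}m_k$. If $l\le k$ attains the maximum defining $m_k$, then $l\to\infty$, $m_l=m_k$, and $2\tau_{M,l}m_l=\log l\le\log k$. Applying (16) at $k$ and at $l$ gives
$$(\omega_--o(1))\,m_k^2\log m_k\le\log k\le(\omega_++o(1))\,m_k^2\log m_k.$$
In particular, $\log m_k\sim\frac12\log\log k$. The limit points of $m_k\log m_k/\ell_k$ therefore lie between $(2\omega_+)^{-1/2}$ and $(2\omega_-)^{-1/2}$. By (8) and (16), those of $\ell_k^{-1}\log(1/\mathcal E_{i,k})$ lie between $\omega_-/\sqrt{2\omega_+}$ and $\omega_+/\sqrt{2\omega_-}$. This proves both parts. ∎

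### A.4 Proof of Corollary 5

The points $z_i$ depend on $x_1$, so generality needs an argument. Put $\Psi=(\mathscr F,\dots,\mathscr F^M)$ and $\mathbf z=(z_1,\dots,z_M)=n^{-1}\sum_j\Psi(x_j)$. Let $V\subset\mathbb R^{dM}$ be the span of the ranges of all Jacobians $\Psi'(x)$. Then $\Psi-\Psi(0)$ takes values in $V$.

At most $dM\le n-1$ of these ranges suffice to span $V$. Thus
$$(x_2,\dots,x_n)\longmapsto\sum_{j\ge2}\big(\Psi(x_j)-\Psi(0)\big)$$
is a submersion into $V$ at some point. By analyticity, it is a submersion almost everywhere. The random sum therefore has a density on $V$. It is independent of $x_1$, so $(x_1,\mathbf z)$ has a joint density on $\mathbb R^d\times(\Psi(0)+V)$.

The pairs $(x,\mathbf z)$ violating the polynomial condition in Definition 3 form a countable union of semialgebraic sets. Each section at fixed $\mathbf z$ is null. By Fubini's theorem, the condition holds almost surely. Also $x_1\ne z_0$ almost surely, since $n\ge2$. Hence $x_1$ is general.

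The independence hypothesis says that $V=\mathbb R^{dM}$. Then $\mathbf z$ has a density on $\mathbb R^{dM}$ and is almost surely very general, since a proper complex algebraic subset meets $\mathbb R^{dM}$ in a null set. It remains to show that $\omega=M^{1/d}$.

A nonzero polynomial of degree at most $D$ vanishing to order $q$ at all $M$ points exists whenever $\binom{D+d}{d}>M\binom{q-1+d}{d}$. This gives $\omega\le M^{1/d}$. Conversely, any such polynomial has $D\ge qM^{1/d}$. For $d=1$, count its roots. For $d=2$, use Theorem 13(i). For $d\ge3$, intersect its effective divisor class with the nef class in Theorem 13(ii):
$$0\le\Big(DH-q\sum_iE_i\Big)\cdot\Big(H-M^{-1/d}\sum_iE_i\Big)^{d-1}=D-qM^{1/d}.$$
Theorem 4(ii) now gives (3). ∎

### A.5 Proof of Theorem 8

Put $q=\lfloor\Lambda^{1/(2d+5)}\rfloor$ and $k_0=q^{2d+3}$. We build a polynomial that vanishes at the early inputs and is very small at the later ones.

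**Later inputs are close to the $z_i$.** Apply Lemma 17 at $k_0$, with $\lambda'=\eta^2=e^{-4q^2}\ge\lambda$. With probability $1-O(1/q)$, it gives $r_{M,k_0}\le e^{-q}$. With probability tending to one, all noise vectors up to iteration $1/\lambda$ have norm at most $\Lambda$. On these events, Lemma 14(a) gives
$$\|\bar U_{i,l}-z_i\|\le C(1+\Lambda)^Ne^{-q}\le e^{-q/2}\qquad(k_0\le l\le1/\lambda,\ i\le M).\tag{17}$$

**Early inputs are not too close to $x_1$.** Fix $l\ge1$ and $1\le i\le M$. For $0\le a\le i$, define
$$V_a=\frac1n\sum_j\mathscr F^{i-a}(U^j_{a,l}),\qquad\pi_a(\delta)=\mathbb P_l(\|V_a-x_1\|\le\delta).$$
Then $V_0=z_i\ne x_1$ and $V_i=\bar U_{i,l}$. Let $a\ge1$, and condition on the particles at time $a-1$.

Suppose that $\sigma_l(U^j_{a-1,l})\ge\delta^{1/2}$ for some $j$. Condition also on the other particles at time $a$. The event $\|V_a-x_1\|\le\delta$ confines $U^j_{a,l}$ to a set of diameter at most $2nL^N\delta$. Its probability is therefore at most $C\delta^{d/2}$.

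Otherwise, (5) gives $\|V_a-V_{a-1}\|\le C\delta^{1/2}(1+\max_j\|\xi^j_{a,l}\|)$. For small $\delta$, this exceeds $\delta^{1/3}-\delta$ with probability at most $C\delta^{1/2}$. The two cases together give
$$\pi_a(\delta)\le C\delta^{1/2}+\pi_{a-1}(\delta^{1/3}).$$
Since $\pi_0$ vanishes near zero, $\pi_i(\delta)\le C\delta^\gamma$ for some $\gamma=\gamma(N)>0$. Take $\delta=e^{-q}$ and a union bound. With probability tending to one, every point of $X_{k_0}$ is at distance at least $e^{-q}$ from $x_1$. The inputs with $l=0$ or $i=0$ are covered by the hypothesis.

**The test polynomial.** On the events above, let $v=\lceil2\Lambda/q\rceil$ and
$$p=\prod_{u\in X_{k_0}}a_u\ \prod_{i=1}^Ma_{z_i}^v.$$
Then $p(x_1)=1$, and $p$ vanishes on $X_{k_0}$, which includes $z_0$. Since $qk_0\le\Lambda/q$, both $D=\deg p$ and $\log|p|_1$ are at most $C\Lambda/q$. By (7) and (17), for $k\le1/\lambda$,
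$$\lambda^{-1}\sum_{u\in X_k}p(u)^2\le M\lambda^{-2}e^{-qv}C^D|p|_1^2\le C^D|p|_1^2.$$
Inequality (6) now gives
$$\log\big(1/\sigma_k(x_1)^2\big)\le C\Lambda(\log\Lambda)/q=o\big(\Lambda^{1-1/(2d+6)}\big).$$
Finally, $\mathcal E_{i,k}\ge c_0\sigma_k(x_1)^2$ by Lemma 14(c). ∎

### A.6 Proof of Theorem 9

Lemmas 14 and 15 apply to this variant, since they allow arbitrary inputs. Fix $l\ge1$ and $j$. Put $r=r^j_{N,l}$, and choose $0\le i\le M$ with $\sigma_l(y_i^j)=r$.

With conditional probability at least $c$, we have $\|U^j_{i,l}-y_i^j\|\le r/2$. This is trivial for $i=0$. For $i\ge1$, it follows from Lemma 14(b), since $r^j_{i,l}\le r$. On this event, $U^j_{i,l}\in B_0$ and $\sigma_l(U^j_{i,l})\ge r/2$. Averaging over $J_l$ gives
$$\mathbb E_l\sum_{i=0}^M\mathbf 1_{B_0}(U^{J_l}_{i,l})\min\Big\{1,\frac{\sigma_l(U^{J_l}_{i,l})^2}{\lambda}\Big\}\ge\frac{c}{4n}\sum_{j=1}^n\min\Big\{1,\frac{(r^j_{N,l})^2}{\lambda}\Big\}.$$
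Take expectations, sum over $l\le k$, and apply Lemma 15 with $\lambda'=\lambda$ for each $i$. Since $r^j_{N,l}\ge r^j_{N,k}$, we obtain
$$k\,\mathbb E\,\frac1n\sum_j\min\big\{1,(r^j_{N,k})^2/\lambda\big\}\le C\log^{d+1}(k/\lambda).$$
Lemma 14(a) gives $e_k^j\le C(r^j_{N,k})^2\le C$, which proves the first claim. The second follows from $\mathcal E_{i,k}\le n^{-1}\sum_je_k^j$ and $e_k^j\le C\min\{1,e_k^j/\lambda\}$. No constant used here depends on $n$, and the sample enters only through $B_0$. ∎
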